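\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$}
\newcommand{\AC}{\mathcal{C}}
\newcommand{\AW}{\mathcal{W}}
\newcommand{\AI}{\mathcal{I}}
\newcommand{\AL}{\mathcal{L}}

\begin{document}

\title{Cleaning Cost and Wear-Leveling in the Li--Lee--Lui Model:\\
A Short Proof of the Optimal Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garbage collection (GC) in a solid-state drive should copy few pages and
should also spread its erasures evenly over the blocks. These goals conflict.
Li, Lee and Lui modeled a GC algorithm by the weights it gives to the
different types of blocks. For any fixed distribution in which every type has
positive mass, they determined the best wear-leveling attainable at each
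cleaning cost. This paper gives a short proof of their theorem, under the same
assumptions and with the same explicit constants. We write the optimal weights
as a single normalized sum. The vanishing of one term locates the cutoff of
the weights, and an exchange of two indices verifies their cost. A classical
one-line inequality then gives optimality and uniqueness. The proof uses only
finite sums, with no multipliers, derivatives or continuity argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A solid-state drive (SSD) writes data in \emph{pages}, but it can erase only
whole \emph{blocks}. To recover space, \emph{garbage collection (GC)} picks a
block, copies its valid pages elsewhere, and erases it. Picking nearly empty
blocks keeps the \emph{cleaning cost} low. Picking all blocks equally often
gives the best \emph{wear-leveling}, which matters because erasures wear a
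block out. A designer therefore needs to know how much wear-leveling a given
cleaning cost can buy.

Li, Lee and Lui answered this question within an analytical model. Their main
result \cite[Theorem~3]{LLL13} gives the whole optimal tradeoff curve. At low
cost, the optimal weight of a block falls linearly with its number of valid
pages and is zero beyond a \emph{cutoff}. The difficulty is that the line and
the cutoff depend on each other. Their proof introduces an auxiliary index,
bounds a ratio of moments by splitting it into three parts, and carries the
bound upward until a consistent cutoff appears. It then constructs multipliers
for the Karush--Kuhn--Tucker (KKT) conditions.

In this paper, we avoid these steps by writing the line as
\[
  \ell_m(i)=\sum_{j=0}^{m}(j-i)(j-c)\,\pi_j ,
\]
where $\pi_j$ is the fraction of blocks with $j$ valid pages, $c$ is the
target cost, and $m$ is a candidate cutoff. The factor $j-i$ does the work.
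It vanishes at $j=i$, which makes the line and the cutoff consistent. It
changes sign when $i$ and $j$ are exchanged, which gives the correct cost.
Our contributions are as follows.
\begin{itemize}
\item We prove all five cases of the tradeoff theorem from the definitions,
for every block size and, as in \cite{LLL13}, every distribution with all
$\pi_j>0$. The same argument shows that the optimal weights are unique.
\item We specify each cutoff by one sign test, and we show that the resulting
constants are exactly those of \cite{LLL13}.
\end{itemize}
The inequality that certifies optimality is not new. It is due to Hansen and
Jagannathan \cite{HJ91}, and we include its proof. What we add is the short
construction of the weights to which it applies.

In \S\ref{sec:model}, we recall the model. In \S\ref{sec:design}, we state and
prove the theorem. In \S\ref{sec:case}, we work out an example. We discuss
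earlier work in \S\ref{sec:related} and conclude in \S\ref{sec:conclusion}.
The Appendix matches our constants with the original ones.

\section{System Model}
\label{sec:model}

We recall the part of the model of \cite{LLL13} that the theorem concerns.

\subsection{Block Types and Metrics}

Each block has $k\ge1$ pages, and its \emph{type} is its number of valid
pages. Let $\pi_i$ be the fraction of blocks of type $i$. Throughout,
\[
  \pi_i>0\quad(0\le i\le k),\qquad \sum_{i=0}^k\pi_i=1,\qquad
  \mu:=\sum_{i=0}^k i\pi_i .
\]
In \cite{LLL13}, the vector $\boldsymbol\pi$ comes from a mean field analysis
of the workload. The tradeoff theorem treats it as given, so we neither use
nor reprove that analysis.

A GC algorithm is described by weights $w_0,\dots,w_k\ge0$, where $w_i\pi_i$
is the probability that the reclaimed block has type $i$. Its cleaning cost
and its wear-leveling are
\[
  \AC(w)=\sum_{i=0}^k i\,w_i\pi_i,\qquad
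  \AW(w)=\Big(\sum_{i=0}^k w_i^2\pi_i\Big)^{-1}.
\]
The former is the expected number of pages copied per erasure. The latter is
the fairness index \cite{Jain84} of the blocks' selection probabilities.

\subsection{Problem Formulation}

Fix a cost $c\in[0,k]$, written $\AC^*$ in \cite{LLL13}. We call $w$
\emph{feasible} if
\begin{equation}
  w_i\ge0\quad(0\le i\le k),\qquad \sum_{i=0}^k w_i\pi_i=1,\qquad
  \sum_{i=0}^k i\,w_i\pi_i=c .
  \label{eq:feasible}
\end{equation}
The problem is to find the maximum $\AW^*$ of $\AW(w)$ over all feasible $w$.

\section{Optimal Design Space}
\label{sec:design}

We first give a test for optimality. We then apply it to the extremal points
of the tradeoff curve, and finally to the rest of the curve.

\subsection{Optimality Test}

\begin{lemma}[after \cite{HJ91}]
\label{lem:test}
Suppose that $u$ is feasible and that $u_i=\max\{a+bi,0\}$ for $0\le i\le k$,
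with $a,b$ real. Then $u$ is the unique maximizer of $\AW$ among feasible
weights, and $\AW^*=1/(a+bc)$.
\end{lemma}

\noindent{\bf Proof:} We have $u_i\ge a+bi$ and $u_i^2=u_i(a+bi)$. Hence, for
any feasible $w$, Equation~(\ref{eq:feasible}) gives
\[
  \sum_i w_iu_i\pi_i\;\ge\;\sum_i w_i(a+bi)\pi_i\;=\;a+bc
  \;=\;\sum_i u_i(a+bi)\pi_i\;=\;\sum_i u_i^2\pi_i .
\]
Therefore $\sum_i w_i^2\pi_i-\sum_i u_i^2\pi_i\ge\sum_i(w_i-u_i)^2\pi_i$,
which is positive unless $w=u$. \done

\subsection{Extremal Points}
\label{subsec:extremal}

For $c=0$, $c=\mu$ and $c=k$, respectively, the weights
\[
  u_i=\max\Big\{\frac{1-i}{\pi_0},0\Big\},\qquad u_i=1,\qquad
  u_i=\max\Big\{\frac{i-k+1}{\pi_k},0\Big\}
\]
are feasible. The first selects only blocks of type $0$, the second selects
uniformly among all blocks, and the third selects only blocks of type $k$.
Lemma~\ref{lem:test} gives $\AW^*=\pi_0$, $1$ and $\pi_k$.

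\subsection{The Full Tradeoff Curve}
\label{subsec:full}

For each integer $0\le m\le k$, define two affine functions of $i$ and their
normalizing constants:
\begin{equation}
\begin{aligned}
  \ell_m(i)&=\sum_{j=0}^{m}(j-i)(j-c)\pi_j, &\qquad
  Z_m&=\sum_{i=0}^{m}\ell_m(i)\pi_i,\\
  r_m(i)&=\sum_{j=m}^{k}(j-i)(j-c)\pi_j, &
  Z'_m&=\sum_{i=m}^{k}r_m(i)\pi_i .
\end{aligned}
\label{eq:lines}
\end{equation}

\begin{theorem}[Li, Lee and Lui \cite{LLL13}]
\label{thm:main}
Let all $\pi_i$ be positive and let $0\le c\le k$. Exactly one feasible weight
vector maximizes the wear-leveling, and the maximum is
\[
  \AW^*=\begin{cases}
    \pi_0, & c=0,\\[2pt]
    \big(\sum_{i=0}^{\AI}\gamma_i^2\pi_i\big)^{-1}, & 0<c<\mu,\\[2pt]
    1, & c=\mu,\\[2pt]
    \big(\sum_{i=\AL}^{k}\Gamma_i^2\pi_i\big)^{-1}, & \mu<c<k,\\[2pt]
    \pi_k, & c=k.
  \end{cases}
\]
In the second and fourth cases, respectively, the constants are
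\begin{align*}
  \AI&=\max\{m:\ell_m(m)>0\}, & \gamma_i&=\ell_{\AI}(i)/Z_{\AI},\\
  \AL&=\min\{m:r_m(m)>0\},    & \Gamma_i&=r_{\AL}(i)/Z'_{\AL},
\end{align*}
and the optimal weights are $(\gamma_0,\dots,\gamma_{\AI},0,\dots,0)$ and
$(0,\dots,0,\Gamma_{\AL},\dots,\Gamma_k)$.
\end{theorem}

\noindent{\bf Proof:} The cases $c\in\{0,\mu,k\}$ were settled in
\S\ref{subsec:extremal}. Suppose that $0<c<\mu$.

\smallskip
\emph{The cutoff.} The index $\AI$ exists because $\ell_1(1)=c\pi_0>0$. The
affine function $\ell_{\AI}$ is strictly decreasing. Indeed, if $\AI=k$, its
slope is $c-\mu<0$. If $\AI<k$, the term $j=\AI+1$ of $\ell_{\AI+1}(\AI+1)$
vanishes, so the maximality of $\AI$ gives
\begin{equation}
  \ell_{\AI}(\AI+1)=\ell_{\AI+1}(\AI+1)\le0<\ell_{\AI}(\AI).
  \label{eq:cutoff}
\end{equation}
Thus $\ell_{\AI}(i)>0$ for $i\le\AI$, and $\ell_{\AI}(i)\le0$ for
$\AI<i\le k$. In particular $Z_{\AI}>0$, and the vector
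$u=(\gamma_0,\dots,\gamma_{\AI},0,\dots,0)$ satisfies
$u_i=\max\{\ell_{\AI}(i)/Z_{\AI},0\}$ and $\sum_i u_i\pi_i=1$.

\smallskip
\emph{The cost.} For every $m$,
\begin{equation}
  \sum_{i=0}^{m}(i-c)\,\ell_m(i)\,\pi_i
  =\sum_{i=0}^{m}\sum_{j=0}^{m}(j-i)(i-c)(j-c)\,\pi_i\pi_j=0,
  \label{eq:swap}
\end{equation}
because exchanging $i$ and $j$ negates the summand. Taking $m=\AI$ shows that
$u$ has cost $c$. So $u$ is feasible, and by Lemma~\ref{lem:test} it is the
unique maximizer.

\smallskip
Finally, suppose that $\mu<c<k$, and relabel each type $i$ as $k-i$. This
preserves $\AW$ and replaces $c$ and $\mu$ by $k-c$ and $k-\mu$, so the case
just proved applies. The product $(j-i)(j-c)$ is unchanged by the relabeling.
Hence, in the original labels, $\ell$, $Z$, $\AI$ and $\gamma$ become $r$,
$Z'$, $\AL$ and $\Gamma$. \done

\subsection{Summary}

Equation~(\ref{eq:cutoff}) takes the place of the auxiliary index, the ratio
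estimate and the upward search in \cite{LLL13}. Equation~(\ref{eq:swap})
checks the cost without solving a linear system. The normalizing constant is a
sum of positive terms, so Cauchy's inequality is not needed, and
Lemma~\ref{lem:test} replaces the KKT conditions. The lemma also evaluates the
sum of squares in the theorem. For $0<c<\mu$, it gives
\begin{equation}
  \AW^*=\frac{Z_{\AI}}{\ell_{\AI}(c)}
       =\frac{Z_{\AI}}{\sum_{j=0}^{\AI}(j-c)^2\pi_j}.
  \label{eq:closed}
\end{equation}

\section{Case Study: Uniform Workload}
\label{sec:case}

We illustrate the sign test on a small instance. The uniform workload of
\cite{LLL13} has $\pi_i=\binom{k}{i}2^{-k}$. For $k=3$, we get $\mu=3/2$ and
\[
  \ell_1(1)=\frac{c}{8},\qquad \ell_2(2)=\frac{5c-3}{8},\qquad
  \ell_3(3)=\frac{3(c-1)}{2}.
\]
The cutoff therefore moves at $c=3/5$ and at $c=1$, and
Equation~(\ref{eq:closed}) reads
\[
  \AW^*=\begin{cases}
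    3/(32c^2-48c+24), & 0<c\le 3/5 \quad(\AI=1),\\
    3/(7c^2-18c+15),  & 3/5<c\le 1 \quad(\AI=2),\\
    3/(4c^2-12c+12),  & 1<c<3/2    \quad(\AI=3).
  \end{cases}
\]
Adjacent pieces meet at the values $25/56$ and $3/4$. The curve tends to
$\pi_0=1/8$ at the left end and to $1$ at the right end, in agreement with
\S\ref{subsec:extremal}.

\section{Related Work}
\label{sec:related}

The model and the tradeoff theorem are due to Li, Lee and Lui \cite{LLL13},
who later published a journal version \cite{LLL14}. Our numbering and
comparisons refer to the arXiv version of \cite{LLL13}. Other analytical
studies of GC concentrate on the cost alone. Bux and Iliadis \cite{Bux10} and
Desnoyers \cite{Desnoyers12} analyze greedy cleaning, and Van Houdt
\cite{VanHoudt13} treats a family of algorithms by a mean field model. Yang et
al.\ \cite{Yang15} prove that greedy cleaning minimizes write amplification
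for memoryless workloads.

The closest mathematical work is in finance, where one minimizes the second
moment of a nonnegative random variable under linear constraints. Hansen and
Jagannathan \cite{HJ91} show that a truncated linear combination solves this
problem, and Lemma~\ref{lem:test} is their argument on a finite set.
Zhitlukhin \cite{Zhitlukhin18} uses convex duality to reduce an equivalent
problem to a minimization in one variable. \v{C}ern\'y \cite[\S3]{Cerny20}
describes the truncation level by an implicit scalar equation. These results
cover far more general distributions than ours. To obtain
Theorem~\ref{thm:main} along that route, one proves that the scalar problem
has a solution, identifies the support, and then solves for the coefficients.
Our proof needs no separate existence argument and no solving. It writes down
the weights and checks them by Equations~(\ref{eq:cutoff})
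and~(\ref{eq:swap}).

Choosing a support as the last index that passes a sign test is familiar from
Euclidean projection onto the simplex \cite{Duchi08}, which has a single
equality constraint. Wang and Carreira-Perpi\~n\'an \cite{Wang13} derive that
rule from the KKT conditions. Gunther et al.\ \cite{Gunther26} also start from
these conditions to find the support of a long-only minimum variance portfolio
in a one-factor model. Our rule for $\AI$ is of the same kind. The
cancellation in Equation~(\ref{eq:swap}) is likewise a standard device: it is
the degree-one case of the determinant formula for orthogonal polynomials,
taken with the signed masses $(j-c)\pi_j$. Our observation is that one sum
supplies both the sign test and the cancellation.

\section{Conclusions}
\label{sec:conclusion}

We have reproved the optimal tradeoff between cleaning cost and wear-leveling
in the model of Li, Lee and Lui, for every positive distribution of block
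types and every cost in $[0,k]$. Once the weights are written as in
Equation~(\ref{eq:lines}), their feasibility follows from one vanishing term
and one exchange of indices. A single inequality then shows that they are
optimal and unique.

\appendix

\section{Agreement with the Original Constants}

The proof of Theorem~\ref{thm:main} does not depend on this appendix. Here we
check that its constants are the ones defined in the appendix of \cite{LLL13}.
Let $0<c<\mu$, and use the original notation
\[
  X_m=\sum_{j=0}^m j(j-c)\pi_j,\qquad Y_m=\sum_{j=0}^m (j-c)\pi_j .
\]
Expanding Equation~(\ref{eq:lines}) gives
\[
  \ell_m(i)=X_m-iY_m,\qquad
  Z_m=\sum_{j=0}^m\pi_j\sum_{j=0}^m j^2\pi_j-\Big(\sum_{j=0}^m j\pi_j\Big)^2 .
\]
So $\gamma_i=(X_{\AI}-iY_{\AI})/Z_{\AI}$ is the original formula.

The cutoff in \cite{LLL13} is an index $m\ge\min\{j:Y_j>0\}$ such that
\begin{equation}
  m<X_m/Y_m,\qquad\text{and}\qquad X_m/Y_m\le m+1\ \text{ if } m<k .
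  \label{eq:original}
\end{equation}
Our $\AI$ is such an index. We showed that $\ell_{\AI}$ is strictly
decreasing, so $Y_{\AI}>0$. Its zero $X_{\AI}/Y_{\AI}$ exceeds $\AI$ because
$\ell_{\AI}(\AI)>0$, and it is at most $\AI+1$ when $\AI<k$ by
Equation~(\ref{eq:cutoff}).

No other index qualifies. Suppose that $m$ satisfies (\ref{eq:original}), and
put $v_i=\max\{X_m/Y_m-i,0\}$. Then $v_i=\ell_m(i)/Y_m>0$ for $i\le m$, and
$v_i=0$ for $m<i\le k$. By Equation~(\ref{eq:swap}), the vector
$v/\sum_i v_i\pi_i$ is feasible. By Lemma~\ref{lem:test}, it is the unique
maximizer, whose support is $\{0,\dots,\AI\}$. Hence $m=\AI$.

For $\mu<c<k$, write $r_m(i)=X'_m-iY'_m$, where the primed sums run over
$m\le j\le k$. The relabeling $i\mapsto k-i$ turns the statements above into
the following. We have $\Gamma_i=(X'_{\AL}-iY'_{\AL})/Z'_{\AL}$, and $\AL$ is
the only index $m$ such that $m>X'_m/Y'_m$ and, if $m>0$, also
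$X'_m/Y'_m\ge m-1$. These are the definitions of $\Gamma_i$ and $\AL$ in
\cite{LLL13}.

\end{document}
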